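\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{insight}{Insight}

\begin{document}

\title{Optimal Investment Is PSPACE-Hard When Competing Camps Take Turns in a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two camps invest in the nodes of a social network to push the sum of opinions in opposite directions, and each node accepts at most one unit of investment in total. When each camp invests once, this game has a known greedy solution. We study the game in which the camps take turns, spending installments that cannot be saved for later. We prove that finding its value is strongly PSPACE-hard, even when the camps have equal budgets and alternate one unit at a time, and whether or not a unit may be split among nodes. In particular, the following draft is strongly PSPACE-complete: every item has one positive value for each of two players, the players alternately pick $K$ items each, and the payoff is the difference of their totals. It follows that the game in which many camps invest once each, in sequence, is also PSPACE-hard. For divisible investments and non-negative influence coefficients, we further give a tight bound on the first-mover advantage, show that the value has a limit as the turns become finer, and give an efficient additive approximation scheme. No such scheme is fully polynomial unless P equals PSPACE.
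\end{abstract}

\section{Introduction}

Rival campaigns in elections and marketing compete for the attention of the same people, who then influence one another. Dhamal, Ben-Ameur, Chahed, and Altman \cite{source} model this as a zero-sum game under Friedkin-Johnsen opinion dynamics \cite{fj}. A good camp invests in nodes to maximize the sum of the final opinions, and a bad camp invests to minimize it. This sum is linear in the investments, so that each node is described by two numbers: its worth to the good camp and its worth to the bad camp.

The camps interact when attention is limited, that is, when their combined investment on a node is at most one unit. Under these \emph{common coupled constraints}, a camp may invest in a node only to keep its rival out. The case where one camp spends its whole budget and the other then responds is solved in \cite{source} by a greedy algorithm. The outcome depends on the order of play, and favors the camp that goes first.

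\subsection{Motivation}

A mediator who schedules advertisements seldom lets one camp finish before the other starts. It is more natural to hand out slots in turn. The basic question of \cite{source}, how a camp should invest, then has to be answered again. One would also like to know whether taking turns removes the first-mover advantage and leaves a value that does not depend on who starts. A related question, left open in \cite{source}, is how to solve the constrained game with more than two camps.

There are good reasons to expect simple answers. The payoff is linear, and each node carries only two numbers. If the budgets suffice to fill every node, it is optimal to invest in decreasing order of the sum of these two numbers. We show that when some nodes must remain unfilled, the game can evaluate arbitrary quantified Boolean formulas. Hence no efficiently computable centrality index, and no other efficient rule, gives the value of the game unless P equals PSPACE. We then show how closely optimal play can be approached.

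\subsection{Related Work}

Altman and Solan \cite{altman} show that zero-sum games with coupled constraints need not have a value. Dhamal et al.\ study simultaneous play under such constraints \cite{polytope}, and campaigns in two phases that are linked through the opinions of the nodes \cite{twophase}. In our game the turns are linked only through the remaining capacities.

With indivisible investments, our game is a draft. Kohler and Chandrasekaran \cite{kohler} efficiently solve drafts between two players who have additive values and care only about their own bundles. Kalinowski et al.\ \cite{kalinowski} prove PSPACE-hardness for an unbounded number of such players. For two players, the hardness results that we know of use non-additive valuations. Goldberg, Hollender, and Tyrovolas \cite{goldberg} prove PSPACE-hardness when one player has a submodular valuation given by a circuit. Galliot, Oijid, and S\'enizergues \cite{galliot} prove it for a zero-sum draft in which each bundle is valued by an assignment problem. Our result needs only two players, additive values, and polynomially bounded integers. It differs from the setting of \cite{kohler} in that each player also wants to lower the other's total, and some items are left over.

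With divisible investments, our game is a multilevel linear program with only budget and capacity constraints. The hardness of general multilevel programs goes back to Jeroslow \cite{jeroslow}; see Sugishita and Carvalho \cite{sugishita} for recent results. Gr\"une et al.\ \cite{grune} prove PSPACE-hardness for multi-move interdiction games built on NP-complete problems. In our game the problem of a single camp is solved by sorting.

We borrow several ideas. Games in which a player must reach an exact sum are studied by Fearnley and Jurdzi\'nski \cite{fearnley} and by Arul and Reichert \cite{arul}. Storing information in digits, and letting the opponent challenge it, are known devices for such games, where the numbers are exponentially large. The notion of temperature is from combinatorial game theory \cite{winningways}. Copying a strategy with a delay is standard in differential games \cite{friedman}.

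\subsection{Contributions of the Paper}

Throughout, an installment that is not spent at its turn is lost. Our contributions are the following.

\begin{itemize}
\item We prove that finding the value is strongly PSPACE-hard when two camps alternate unit installments and the number of rounds is part of the input. One reduction covers both divisible and indivisible investments. (Sections \ref{sec:main}--\ref{sec:embed})
\item We deduce that the constrained game with an unbounded number of camps, each investing once in a given order, is PSPACE-hard. (Section \ref{sec:main})
\item For divisible investments and non-negative coefficients, we give a tight bound on the first-mover advantage and prove that a limit value exists. (Sections \ref{sec:first} and \ref{sec:limit})
\item Under the same assumptions, we give an efficient additive approximation scheme for every schedule, and rule out a fully polynomial one unless P equals PSPACE. (Section \ref{sec:approx})
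\end{itemize}

\section{Model}

\subsection{Opinion Dynamics with Two Camps}

The network has $n$ nodes. Node $i$ has an initial opinion $v_i^0$ and receives investments $x_i\ge0$ from the good camp and $y_i\ge0$ from the bad camp. It repeatedly updates its opinion by
\[
v_i\leftarrow w_{ii}^0v_i^0+\sum_jw_{ij}v_j+w_{ig}x_i-w_{ib}y_i .
\]
The absolute values of the weights at each node sum to at most $1$, and $\sum_j|w_{ij}|<1$. As shown in \cite{source}, the opinions converge, and in the limit
\begin{equation}
\sum_iv_i=\sum_ir_iw_{ii}^0v_i^0+u,\qquad u=\mathbf a\cdot\mathbf x-\mathbf b\cdot\mathbf y,
\label{eq:sum}
\end{equation}
where $\mathbf r=(\mathbf I-\mathbf w^T)^{-1}\mathbf 1$, $a_i=r_iw_{ig}$, and $b_i=r_iw_{ib}$. So the good camp maximizes $u$ and the bad camp minimizes it. Unless stated otherwise, we assume $a_i,b_i\ge0$, as is the case when all weights are non-negative. We write $M$ for the largest of these coefficients.

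\subsection{Investing in Installments}

A \emph{schedule} is a finite sequence of installments, each consisting of a camp and an amount. The amounts of the good and bad camps add up to their budgets $k_g$ and $k_b$. At each installment, the named camp sees all earlier investments and adds at most the given amount to its own, subject to
\[
x_i+y_i\le1\quad\text{for all }i.
\]
We call $1-x_i-y_i$ the \emph{free capacity} of node $i$. Backward induction gives a value $V$, which is the payoff $u$ in every subgame perfect equilibrium.

The \emph{round robin} schedule has $K$ rounds. In each round the good camp and then the bad camp receives one unit. In its \emph{indivisible} version, a unit can only be placed whole on a single node. In the \emph{divisible} version it may be split. Table \ref{tab:notation} collects the notation.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
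\begin{tabular}{|c|l|}
\hline
$x_i,\ y_i$ & investments of the good and bad camps on node $i$\\ \hline
$a_i,\ b_i$ & worth of a unit on node $i$ to the good and bad camps\\ \hline
$s_i$ & temperature $a_i+b_i$ of node $i$\\ \hline
$M$ & largest of the coefficients $a_i,b_i$\\ \hline
$u,\ V$ & payoff to the good camp, and its equilibrium value\\ \hline
$\kappa$ & total budget $k_g+k_b$\\ \hline
$\|t\|$ & distance from $t$ to the nearest even integer\\ \hline
$t^+$ & $\max\{t,0\}$\\ \hline
\end{tabular}
\end{table}

\begin{claim}
\label{clm:full}
If $n\ge2K$, the value of either version of round robin is unchanged when both camps must spend every installment in full.
\end{claim}

\begin{proof}
Let a camp imagine a play of the original game, in which it follows an optimal strategy against the opponent's real moves. At each turn it raises its real investment on every node to at least the imagined one. This costs at most one unit, and it spends the rest on any free capacity. The opponent's moves remain feasible in the imagined play, and the extra investment cannot hurt. So each camp keeps its guarantee.
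\end{proof}

\section{The Problem of Taking Turns}
\label{sec:main}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There is a constant $c$ such that the following problem is PSPACE-complete, both for divisible and for indivisible round robin. The input consists of positive integers $a_i,b_i\le n^c$, a number of rounds $K\le n/2$, and an integer $\theta$ with $|\theta|\le nM$. It is promised that $V\le\theta$ or $V\ge\theta+1$, and the task is to decide which holds.
\end{theorem}

In the indivisible version $V$ is an integer, so the promise always holds. The hardness does not require a complicated network.

\begin{corollary}
\label{cor:network}
It is PSPACE-hard to decide whether the good camp can force a positive sum of opinions under round robin, even when the network is a cycle with equal edge weights.
\end{corollary}

\begin{proof}
Let each node give weight $1/4$ to both neighbors, so that $r_i=2$. Put $w_{ig}=a_i/(6M)$, $w_{ib}=b_i/(6M)$, $w_{ii}^0=1/6$, and $v_i^0=-\theta/(nM)$, using the numbers in Theorem \ref{thm:main}. By (\ref{eq:sum}), the sum of opinions is $(\mathbf a\cdot\mathbf x-\mathbf b\cdot\mathbf y-\theta)/(3M)$.
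\end{proof}

In the extension to many camps proposed in \cite{source}, each camp has an opinion vector and maximizes its inner product with the sum of the nodes' opinions. The coupled constraints then limit the total investment of all camps on a node to one unit.

\begin{corollary}
Suppose that the number of camps is part of the input, and that the camps invest once each, in a given order, under common coupled constraints. It is PSPACE-hard to find the sum of opinions in a subgame perfect equilibrium, even with unit budgets and opinions $\pm1$.
\end{corollary}

\begin{proof}
In Corollary \ref{cor:network}, give each installment to a separate camp, with the opinion and weights of its former owner. By backward induction, every subgame perfect equilibrium has the same sum of opinions as in the game with two camps.
\end{proof}

\begin{insight}
Call $s_i=a_i+b_i$ the temperature of node $i$, and call a node hotter if its temperature is higher. We have
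\begin{equation}
u=\mathbf s\cdot\mathbf x-\mathbf b\cdot(\mathbf x+\mathbf y).
\label{eq:temp}
\end{equation}
So among nodes that are sure to be filled, only temperatures matter. Among nodes that the rival will ignore, only a camp's own coefficients matter. We build an instance in which the good camp decides, midway through the game, which of these two situations occurs. Until then, the bad camp has to keep two different scores low. The scores are nearly negatives of each other, so it can do this only by matching a sum exactly.
\end{insight}

Section \ref{sec:aux} shows that such a game with two scores is hard. Section \ref{sec:embed} realizes it by investments.

\section{Two Auxiliary Games}
\label{sec:aux}

We reduce from deciding whether a quantified Boolean formula $\Phi$ in conjunctive normal form is true, which is PSPACE-complete \cite{stockmeyer}.

\subsection{The Equal-Sum Game}

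This game has $R$ rounds. In each round the good camp names one of the integers $\alpha_1<\dots<\alpha_p$, with repetitions allowed. The bad camp then removes one integer from a list, which initially contains $\mu_h\le R$ copies of each integer $h$. The bad camp wins if the two camps' numbers have equal sums at the end.

\begin{proposition}
\label{prop:equal}
From $\Phi$ one can construct in polynomial time an equal-sum game that the bad camp wins if and only if $\Phi$ is true. All its numbers have absolute value at most an integer $A$ that is polynomial in the size of $\Phi$. Also, $p\ge2$ and $\alpha_{i+1}-\alpha_i\ge3$ for all $i<p$.
\end{proposition}

Proposition \ref{prop:equal} is proved in Appendix \ref{app:equal}. We fix this game for the rest of the reduction.

\subsection{Rounding Divisible Moves}

We shall represent each choice of a number by two consecutive units of investment. A camp may try to hide its choices by splitting its units. The next claim lets its opponent read off a sequence of choices as play proceeds. For $\mathbf z\in\mathbb R^q$, define
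\[
\pi(\mathbf z)=\sum_{j=1}^{q-1}\|z_1+\dots+z_j\| ,
\]
where $\|t\|$ is the distance from $t$ to the nearest even integer.

Suppose that a camp distributes one unit over $q$ options in each of $2R$ moves, and let $z_i$ be its running total on option $i$. After each odd-numbered move, \emph{record} an option that maximizes $z_i-2m_i$, where $m_i$ is the number of times that $i$ has been recorded so far.

\begin{claim}
\label{clm:round}
At all times $z_i\ge2m_i-2+1/q$ for every $i$. At the end, $\sum_i|z_i-2m_i|\le8q\,\pi(\mathbf z)$.
\end{claim}

\begin{proof}
Just before a recording, $\sum_i(z_i-2m_i)=1$. So the recorded option has $z_i-2m_i\ge1/q$, which gives the first assertion.

At the end, let $d_i=(2m_i-z_i)^+\le2-1/q$. If $d_i>0$, then $\|z_i\|=\min\{d_i,2-d_i\}\ge d_i/(2q)$. Since $\sum_iz_i=2R$ is even, the triangle inequality gives $\sum_i\|z_i\|\le2\pi(\mathbf z)$. Since $\sum_i(z_i-2m_i)=0$, we get
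\[
\sum_i|z_i-2m_i|=2\sum_id_i\le8q\,\pi(\mathbf z).\qedhere
\]
\end{proof}

\subsection{The Two-Score Game}

Put
\[
k=2R,\quad H=10pRA,\quad \epsilon=\frac1{2H},\quad\gamma=\frac1{100H^3}.
\]
The two-score game has $k$ rounds. In each round the good camp distributes one unit over the options $1,\dots,p$, and then the bad camp distributes one unit over the integers $-H,\dots,H$. Let $\xi_i$ and $\eta_h$ be their final totals. Define
\[
S=\sum_i\alpha_i\xi_i-\sum_hh\,\eta_h,\qquad D=\sum_h(\eta_h-2\mu_h)^+ .
\]
Thus $S$ is the difference of the sums, and $D$ is the amount by which the bad camp overdraws its list. The two scores are
\[
P=S+D,\qquad W=-S-2\pi(\boldsymbol\xi)+\epsilon\,\pi(\boldsymbol\eta).
\]

\begin{proposition}
\label{prop:two}
(a) If $\Phi$ is true, the bad camp can force $P\le0$ and $W\le0$. It splits no unit unless the good camp does.

(b) If $\Phi$ is false, the good camp can force $P+W\ge0$ and $\max\{P,W\}\ge\gamma$ without splitting any unit.
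\end{proposition}

\begin{proof}
(a) The bad camp records the good camp's choices as in Claim \ref{clm:round}. It finds its winning reply to the $j$th record in the equal-sum game, and plays that number in rounds $2j-1$ and $2j$. If it did this to the end, it would obtain $D=0$, $\pi(\boldsymbol\eta)=0$, and
\[
S=\Delta:=\sum_i\alpha_i(\xi_i-2m_i).
\]
Let $t=\min\{1,\pi(\boldsymbol\xi)\}$, which is known before the last move. By Claim \ref{clm:round},
\[
|\Delta|\le A\min\{4R,\,8p\,\pi(\boldsymbol\xi)\}\le8pRA\,t .
\]
If $t=0$, then $P=W=0$.

Otherwise the bad camp changes its last move. Let $\beta$ be the number it was about to play, and let $h^*=\beta+1+\Delta/t$, so that $|h^*|\le H$. It places $1-t$ on $\beta$, and divides $t$ between $\lfloor h^*\rfloor$ and $\lceil h^*\rceil$ with mean $h^*$. Now $S=-t$ and $D\le t$. Each of the $2H$ terms of $\pi(\boldsymbol\eta)$ is at most $t$. Hence $P\le0$ and $W\le t-2t+t=0$. If the good camp splits no unit, then $t\in\{0,1\}$ and $\Delta$ is an integer, so this last unit is not split either.

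(b) The good camp records the bad camp's choices, with $q=2H+1$. It follows its winning strategy against these records, and plays each number in two consecutive rounds. If some $h$ is recorded more than $\mu_h$ times, it continues with arbitrary numbers, still in pairs. In all cases $\pi(\boldsymbol\xi)=0$, and so
\[
P+W=D+\epsilon\,\pi(\boldsymbol\eta)\ge0 .
\]
If some $h$ is recorded more than $\mu_h$ times, then $D\ge1/q\ge2\gamma$ by Claim \ref{clm:round}. If $\pi(\boldsymbol\eta)>1/(8qH)$, then $\epsilon\,\pi(\boldsymbol\eta)\ge2\gamma$. In both cases $\max\{P,W\}\ge\gamma$.

In the remaining case the records form a legal play of the equal-sum game, which the good camp wins. So $|\sum_i\alpha_i\xi_i-\sum_h2hm_h|\ge2$. Claim \ref{clm:round} then gives $|S|\ge2-8qH\pi(\boldsymbol\eta)\ge1$. Since $P\ge S$ and $W\ge-S$, one of the scores is at least $1$.
\end{proof}

\section{Realizing the Two Scores by Investments}
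\label{sec:embed}

In this section both camps must spend every installment in full, and coefficients may be negative. We remove both conventions in Section \ref{sec:finish}.

\subsection{The Ordinary Nodes}

There are two kinds of nodes, \emph{ordinary nodes} and \emph{prizes}. The ordinary nodes consist of blocks
\[
G_1,\dots,G_p,\ B_{-H},\dots,B_H,
\]
listed from hottest to coldest, and one \emph{spacer} node between every two consecutive blocks. We specify a node by its temperature $s=a+b$ and one of its coefficients.

\begin{itemize}
\item Nodes of $G_i$ have $s=-46H-2\alpha_i$ and $a=\alpha_i$.
\item Nodes of $B_h$ have $s=-50H-2h$. Of these, $2\mu_h$ \emph{premium} nodes have $b=h$, and the others have $b=h-1$.
\item A spacer has $a=b=s/2$. Its temperature is the average of those of its two blocks, plus an offset. The offset is $-2$ between two $G$ blocks, $0$ between $G_p$ and $B_{-H}$, and $\epsilon$ between two $B$ blocks.
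\end{itemize}
Since $\alpha_{i+1}-\alpha_i\ge3$ and $\epsilon<1$, each spacer's temperature lies strictly between those of its blocks.

Every block except $B_H$ has $2k+1$ nodes. Let $n_0$ be the number of ordinary nodes outside $B_H$, and put
\[
L=n_0+2,\qquad K=k+L,\qquad |B_H|=K+k+1 .
\]
The game has $K$ rounds. We call the first $k$ rounds the \emph{opening} and the last $L$ rounds the \emph{ending}. No block can become full in the opening. There are exactly $2K-1$ ordinary nodes, one fewer than the number of units to be invested.

We note some bounds, with $s_0=-52H$ and $Q=60H$.
\begin{itemize}
\item Ordinary temperatures lie in $[s_0,s_0+7H]$, and only $B_H$ has temperature $s_0$.
\item Ordinary nodes have $-Q\le a\le\alpha_p$ and $-Q\le b\le H-1$. All nodes of $B_H$ have $b=H-1$, since $\mu_H=0$.
\item Ordinary nodes outside the $G$ blocks have $a\le-20H$. Those outside the $B$ blocks have $b\le-20H$.
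\end{itemize}

\subsection{The Race for the Hottest Nodes}

For $\tau\ge s_0$, let $C(\tau)$ be the number of nodes with temperature above $\tau$. Let $X(\tau)$ and $Y(\tau)$ be the camps' current investments on these nodes, and let $F=C-X-Y$ be their free capacity. Define
\[
f(t)=\tfrac12(t+\|t\|)\ \text{ for }t\ge0,\qquad f(t)=0\ \text{ for }t<0 .
\]
This is the first mover's share when two players alternately take one unit from a stock of size $t$. The function $f$ is non-decreasing and 1-Lipschitz, and for $t\ge0$,
\begin{equation}
f(t)=t'+f(t-t'-1),\quad\text{where }t'=\min\{1,t\}.
\label{eq:f}
\end{equation}
We use the potential
\[
\Omega(\mathbf x,\mathbf y)=\int_{s_0}^{s_0+7H}\big[X(\tau)+f(F(\tau))\big]\,d\tau .
\]
Its integrand is non-decreasing in $X$ and 1-Lipschitz in $Y$.

\begin{claim}
\label{clm:race}
Consider one round.

(a) If the good camp places its unit on the hottest free capacity, $\Omega$ does not decrease.

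(b) If the bad camp places an amount $e\in[0,1]$ on the hottest free capacity, $\Omega$ increases by at most $7H(1-e)$.
\end{claim}

\begin{proof}
Fix $\tau$, and let $F=F(\tau)$ at the start of the round. In (a), $X$ grows by $\min\{1,F\}$, and the bad camp then uses at most one further unit. So the integrand does not decrease, by (\ref{eq:f}).

In (b), let $X$ grow by $t\le\min\{1,F\}$. The free capacity after the round is at most $(F-t-e)^+$, and
\begin{align*}
t+f(F-t-e)&\le t+f(F-t-1)+1-e\\
&\le f(F)+1-e .
\end{align*}
The last step uses (\ref{eq:f}) and the fact that $t+f(F-t-1)$ is non-decreasing in $t$.
\end{proof}

The spacers were placed so that $\Omega$ reproduces the score $W$, including its terms that discourage splitting.

\begin{claim}
\label{clm:omega}
There is a constant $\Omega_0$ with the following property. Suppose that $\mathbf x$ places $\xi_i$ on each $G_i$, that $\mathbf y$ places $\eta_h$ on each $B_h$, that there are no other investments, and that $\sum_i\xi_i=\sum_h\eta_h=k$. Then $\Omega(\mathbf x,\mathbf y)=\Omega_0+W$.
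\end{claim}

\begin{proof}
The integrand equals $\frac12(C+X-Y+\|F\|)$. The integral of $C$ is constant, and
\begin{align*}
\tfrac12\textstyle\int X&=\tfrac12\textstyle\sum_i\xi_i(6H-2\alpha_i)=3Hk-\sum_i\alpha_i\xi_i,\\
\tfrac12\textstyle\int Y&=\tfrac12\textstyle\sum_h\eta_h(2H-2h)=Hk-\sum_hh\,\eta_h .
\end{align*}
So these terms contribute a constant minus $S$.

Now consider the interval of temperatures between two consecutive blocks. Let its length be $2\ell$, and let its spacer have offset $o$. On this interval $X+Y$ has a constant value $z$. All hotter blocks have odd size, so $C$ is odd above the spacer and even below it. The interval therefore contributes
\[
\tfrac12(\ell-o)(1-\|z\|)+\tfrac12(\ell+o)\|z\|=\tfrac12(\ell-o)+o\,\|z\|
\]
to $\frac12\int\|F\|$. Just below $G_j$ we have $z=\xi_1+\dots+\xi_j$. Just below $B_h$ we have $z=k+\eta_{-H}+\dots+\eta_h$, and $k$ is even. Summing over the intervals gives a constant plus $-2\pi(\boldsymbol\xi)+\epsilon\,\pi(\boldsymbol\eta)$.
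\end{proof}

We can compute $\Omega_0$ by taking $\xi_1=\eta_0=k$. This also shows that $\Omega_0$ is a multiple of $1/(2H)$, and that $|\Omega_0|\le7Hn_0+kA\le KQ$.

\subsection{The Prizes}

Let $b_{\mathrm{ord}}$ be the sum of $b_i$ over the ordinary nodes, and put
\begin{gather*}
\Lambda=10KQ,\qquad\theta=L(\Lambda-H+1),\\
b_*=Ks_0+\Omega_0-b_{\mathrm{ord}}-\theta .
\end{gather*}
There are $L$ prizes, each with $a=\Lambda$ and $b=b_*$. We have $b_*\le-L\Lambda+5KQ\le-2\Lambda$, since $L\ge3$. So the prizes have the lowest coefficient $b$, and their temperature $s_*\le-\Lambda$ is also the lowest.

At the end of any play, $2K$ units have been invested. Hence $\mathbf b\cdot(\mathbf x+\mathbf y)\le b_{\mathrm{ord}}+b_*$, with equality if all ordinary nodes are full. Let $\rho$ be the good camp's total investment on prizes. Then $\mathbf s\cdot\mathbf x=Ks_0+\int X-\rho(s_0-s_*)$. By (\ref{eq:temp}) and the choice of $b_*$,
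\begin{equation}
u\ \ge\ \theta-\Omega_0+\int_{s_0}^{s_0+7H}X(\tau)\,d\tau-\rho\,(s_0-s_*),
\label{eq:war}
\end{equation}
again with equality if all ordinary nodes are full.

\begin{insight}
After the opening, the good camp has two ways to obtain about $\theta$. It can collect all the prizes, and then the margin is $P$. Or it can ignore the prizes and use up the ordinary nodes, so that the bad camp must put a unit on a prize. Then the margin is $W$.
\end{insight}

\subsection{The Case of a False Formula}

\begin{proposition}
\label{prop:false}
If $\Phi$ is false, the good camp can force $u\ge\theta+\gamma/3$, in both the divisible and the indivisible game.
\end{proposition}

\begin{proof}
In the opening, the good camp follows Proposition \ref{prop:two}(b), playing option $i$ by investing in $G_i$. It reads the bad camp's investment in $B_h$ as option $h$. It reads any investment outside the $B$ blocks as option $H$; let $d$ be the total of such investments in the opening. Let $P$ and $W$ be the resulting scores. We give two strategies for the ending.

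\emph{Collecting the prizes.} The good camp invests in prizes while they last, and then in ordinary nodes. If the bad camp places $\varphi$ on prizes over the whole game, the good camp earns at least $L\Lambda-\varphi(\Lambda+Q)$ in the ending. We count the loss $\varphi(\Lambda+Q)$ as earnings of the bad camp. A unit on a prize is then worth $b_*+\Lambda+Q\le-20H$ to the bad camp, as is true of every other node outside the $B$ blocks.

With this accounting, the bad camp earns at most $\sum_hh\,\eta_h-D-20Hd$ in the opening and at most $L(H-1)$ in the ending. The good camp earns $\sum_i\alpha_i\xi_i$ in the opening. In particular,
\[
u\ge\theta+P+14Hd .
\]

\emph{Using up the ordinary nodes.} The good camp always takes the hottest free capacity. At most $2K-2$ units have been invested before any of its moves, so it never takes a prize. At the end of the opening, Claim \ref{clm:omega} and the Lipschitz property give $\Omega\ge\Omega_0+W-7Hd$. By Claim \ref{clm:race}(a), this remains true at the end of the game. By then all nodes hotter than $s_0$ are full, since $L\ge n_0$, and so $\Omega=\int X$. Now (\ref{eq:war}) gives
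\[
u\ge\theta+W-7Hd .
\]

The good camp knows $P$, $W$, and $d$ after the opening, and chooses the better guarantee. If $P\ge\gamma$, the first suffices. Otherwise $W\ge\gamma$, and
\[
(P+14Hd)+2(W-7Hd)=(P+W)+W\ge\gamma .
\]
So one of the two margins is at least $\gamma/3$. In the indivisible game, all these moves can be made on whole nodes.
\end{proof}

\subsection{The Case of a True Formula}

\begin{proposition}
\label{prop:true}
If $\Phi$ is true, the bad camp can force $u\le\theta$, in both the divisible and the indivisible game.
\end{proposition}

\begin{proof}
\emph{The opening.} The bad camp reads the good camp's investment on a node as option $i$, where $G_i$ is the coldest $G$ block that is at least as hot as that node. It follows Proposition \ref{prop:two}(a), playing option $h$ by investing in $B_h$, premium nodes first. Thus $P\le0$ and $W\le0$.

Moving the good camp's investments to the blocks as which they were read cannot decrease $X(\tau)$. So by Claim \ref{clm:omega}, at the end of the opening,
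\begin{equation}
\Omega\le\Omega_0+W\le\Omega_0 .
\label{eq:open1}
\end{equation}

Let $\rho_0$ and $x_B$ be the good camp's opening investments on prizes and on $B$ blocks. An ordinary node read as option $i$ has $a\le\alpha_i$, and $a\le\alpha_i-1$ if it lies in a $B$ block. So the good camp earns at most
\[
\sum_i\alpha_i\xi_i-x_B+\rho_0(\Lambda-\alpha_p)
\]
in the opening. The bad camp places at most $D+x_B$ on nodes that are not premium, so it earns at least $\sum_hh\,\eta_h-D-x_B$. The payoff accumulated in the opening is therefore at most
\begin{equation}
P+\rho_0(\Lambda-\alpha_p)\le\rho_0(\Lambda-\alpha_p).
\label{eq:open2}
\end{equation}

\emph{The ending.} Let $E=(x_{\mathrm{ord}}-k)^+$, where $x_{\mathrm{ord}}$ is the good camp's total investment on ordinary nodes so far. After the opening, $E=0$. If the good camp's move raises $E$ by $e$, the bad camp places $e$ on the hottest free capacity and $1-e$ on $B_H$. If $B_H$ is full it uses other ordinary nodes instead, and it uses a prize only if all ordinary nodes are full. In the indivisible game, $e\in\{0,1\}$.

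The good camp's total on prizes satisfies $\rho\le L$, so at the end $E=K-\rho-k=L-\rho$. Hence the amounts $e$ sum to $E$ over the ending, and the amounts $1-e$ sum to $\rho$.

\emph{Case 1: The bad camp invests in a prize.} Then all ordinary nodes are full, and (\ref{eq:war}) is an equality. By (\ref{eq:open1}) and Claim \ref{clm:race}(b), at the end $\int X\le\Omega\le\Omega_0+7H\rho$. Since $s_0-s_*\ge7H$, we get $u\le\theta$.

\emph{Case 2: It does not, and $E\ge1$.} Then $\rho\le L-1$, and $u\le(L-1)\Lambda+2KQ\le\theta$.

\emph{Case 3: It does not, and $E<1$.} Fewer than $K+k+1$ units are placed on ordinary nodes, so $B_H$ never becomes full. In the ending, the bad camp earns at least $\rho(H-1)-EQ$, and the good camp earns at most $(\rho-\rho_0)\Lambda+(E+\rho_0)\alpha_p$. Adding (\ref{eq:open2}),
\begin{align*}
u&\le\rho(\Lambda-H+1)+2EQ\\
&=\theta-E(\Lambda-H+1-2Q)\le\theta .\qedhere
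\end{align*}
\end{proof}

\subsection{Completing the Proof}
\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The construction takes polynomial time. All coefficients and $\theta$ are multiples of $1/(4H)$. Multiply them by $300H^3$. They become integers, and the gap $\gamma/3$ between Propositions \ref{prop:false} and \ref{prop:true} becomes $1$.

Next, add one common integer to all $a_i$ and $b_i$, just large enough to make them positive. Each camp spends exactly $K$, so $u$ is unchanged. Since $n=2K-1+L\ge2K$, Claim \ref{clm:full} lets us drop the requirement to spend in full. As $H,K\le n$, all coefficients are bounded by a fixed power of $n$, and $0\le\theta\le nM$. We have $V\le\theta$ if $\Phi$ is true and $V\ge\theta+1$ otherwise. This proves hardness.

The indivisible game can be solved in polynomial space by depth-first search. For the divisible game, Claim \ref{clm:stable}(b) in Section \ref{sec:limit} shows that restricting all moves to multiples of $1/(36nMK)$ changes the value by at most $1/3$. The restricted game has $2K$ moves of polynomial length, so it too can be solved in polynomial space.
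\end{proof}

\begin{remark}[Moving earlier can hurt]
Take a true formula $\Phi$, and change the opening so that all $k$ installments of the bad camp come before those of the good camp. The good camp can now choose numbers whose sum differs from the recorded one, since $p\ge2$. So the conclusion of Proposition \ref{prop:two}(b) holds. The rest of the proof of Proposition \ref{prop:false} does not use the order of the opening, and the value rises above $\theta$. Thus a camp can strictly gain when its own installments are postponed, even with complete information. This cannot happen when each camp invests once \cite{source}.
\end{remark}

\section{Effect of Small Installments}

In this section investments are divisible, $a_i,b_i\in[0,M]$, and $\kappa=k_g+k_b$.

\subsection{Maxmin versus Minmax Values}
\label{sec:first}

Suppose that each budget is cut into $T$ equal installments and that the camps alternate. Let $V_T$ be the value when the good camp starts, and $V_T'$ the value when the bad camp starts. Then $V_1$ and $V_1'$ are the maxmin and minmax values of \cite{source}.

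\begin{proposition}
\label{prop:first}
Every schedule with budgets $k_g,k_b$ has $V_1'\le V\le V_1$. Moreover,
\[
0\le V_T-V_T'\le\frac{k_g}{T}\max_i(a_i+b_i).
\]
\end{proposition}

Proposition \ref{prop:first} is proved in Appendix \ref{app:first}. The upper bound is attained when $k_g=k_b=T$ and only one node has non-zero coefficients.

\subsection{The Limit Value}
\label{sec:limit}

It is convenient to allow arbitrary node capacities, so that nodes with equal coefficients can be merged. We also regard a move as an \emph{order}, which is filled as far as capacity permits. Neither convention changes the game.

Lay the installments of a schedule end to end on the time interval $[0,\kappa]$. Its \emph{pace} $g(t)$ is the length of the part of $[0,t]$ that belongs to the good camp.

\begin{claim}
\label{clm:stable}
(a) Suppose that two schedules have the same budgets, and that their paces differ by at most $\delta$ at all times. Then a strategy of either camp for one schedule yields a strategy for the other, whose guarantee is worse by at most $18nM\delta$.

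(b) Suppose that a schedule has $J$ installments. A strategy for the game in which all orders are multiples of $\zeta$ yields a strategy for the unrestricted game, whose guarantee is worse by at most $6nMJ\zeta$.

The same bounds hold for the differences of the values.
\end{claim}

Claim \ref{clm:stable} is proved in Appendix \ref{app:stable}. Call a schedule \emph{$\delta$-even} if $|g(t)-tk_g/\kappa|\le\delta$ for all $t$.

\begin{theorem}
\label{thm:limit}
For divisible investments with $a_i,b_i\in[0,M]$ and fixed budgets, there is a number $V^*$ such that every $\delta$-even schedule with $0<\delta\le\kappa$ satisfies
\[
|V-V^*|\le M\min\big\{36\,n\delta,\ 146\,\kappa^{2/3}\delta^{1/3}\big\}.
\]
In particular, $V_T$ and $V_T'$ both converge to $V^*$.
\end{theorem}

\begin{proof}
By Claim \ref{clm:stable}(a), the values of any two $\delta$-even schedules differ by at most $36nM\delta$. The schedules defining $V_T$ and $V_T'$ are $(\kappa/T)$-even. So these values have a common limit $V^*$, and the first bound follows.

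Now round all coefficients down to multiples of $\varepsilon M$, where $\varepsilon=(\delta/\kappa)^{1/3}$. This changes $V$ and $V^*$ by at most $\varepsilon M\kappa$ each. After merging, at most $4/\varepsilon^2$ nodes remain. The first bound then gives $|V-V^*|\le2\varepsilon M\kappa+144M\delta/\varepsilon^2$, which is the second bound.
\end{proof}

\subsection{An Approximation Scheme}
\label{sec:approx}

\begin{theorem}
For divisible investments with rational data, $a_i,b_i\in[0,M]$, any schedule, and $0<\varepsilon\le1/2$, one can compute $V$ within $\varepsilon M\kappa$, together with strategies that guarantee it within $\varepsilon M\kappa$. The running time is $(1/\varepsilon)^{O(1/\varepsilon^2)}$ times a polynomial in the input length. Unless P equals PSPACE, $V$ cannot be computed to this accuracy in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
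It suffices to obtain error $O(\varepsilon M\kappa)$ when $1/\varepsilon$ is an integer. Round and merge as in the proof of Theorem \ref{thm:limit}, leaving $n'\le4/\varepsilon^2$ nodes. Cut $[0,\kappa]$ into windows of length $\delta=\varepsilon\kappa/n'$. Within each window, let the good camp spend its whole share first. This changes the pace by at most $\delta$, and leaves at most $J=2n'/\varepsilon$ installments. Finally, restrict orders to multiples of $\zeta=\delta/J$. By Claim \ref{clm:stable}, the three steps together cost at most $25\varepsilon M\kappa$.

A position of the resulting game is given by the current installment and the total order on each node. There are $(1/\varepsilon)^{O(n')}$ positions and moves, so backward induction solves it in the stated time. The constructions in Appendix \ref{app:stable} turn its optimal strategies into strategies for the original game.

For the last assertion, taking $\varepsilon=1/(3M\kappa)$ decides the problem in Theorem \ref{thm:main}, where $M\kappa$ is polynomial in $n$.
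\end{proof}

\section{Conclusion}

Under common coupled constraints, letting two camps take turns changes a game with a greedy solution into a strongly PSPACE-hard one. The difficulty arises because a camp must invest before it knows whether its rival will contest the remaining nodes. For divisible investments with non-negative coefficients, frequent turns remove the first-mover advantage, lead to a single limit value, and admit an efficient additive approximation scheme.

\subsection*{Future Work}

Our reduction uses installments that cannot be saved, and the complexity of the game with saving remains open. The reduction also depends on the size of an installment, so it does not show that $V^*$ is hard to compute. For divisible investments we placed only the promise problem in PSPACE, and not the exact comparison of $V$ with a threshold. The corresponding question for general multilevel linear programs is raised in \cite{sugishita}. It would also be interesting to classify the game for each fixed number of installments.

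\appendices

\section{Proof of Proposition \ref{prop:equal}}
\label{app:equal}

\begin{proof}
Let $\Phi$ have variables $z_1,\dots,z_\nu$, quantified in this order, and clauses $C_1,\dots,C_m$. We may assume $\nu\ge1$ and $m\ge2$. Number the literals $1,\dots,2\nu$.

\emph{A game with literals.} In step $j=1,\dots,\nu+1$, the good camp names $c\in\{1,\dots,m\}$. The bad camp must then take a literal that it has not taken before from a set $\mathcal L(j,c)$. If $z_j$ is existential, $\mathcal L(j,c)=\{z_j,\neg z_j\}$. If $z_j$ is universal, $\mathcal L(j,c)$ is $\{z_j\}$ for odd $c$ and $\{\neg z_j\}$ for even $c$. Finally, $\mathcal L(\nu+1,c)=C_c$.

Regard the literals taken in the first $\nu$ steps as false. The last step then asks for a true literal in a clause chosen by the good camp. So the bad camp can guarantee to complete all steps if and only if $\Phi$ is true.

\emph{A game with vectors.} Let $R=2\nu+3$, and let $\mathbf e_1,\dots,\mathbf e_5$ be the unit vectors of $\mathbb Z^5$. In each of $R$ rounds, the good camp and then the bad camp adds a vector to a running total, which starts at zero. The bad camp wins if the final total is $\mathbf e_5$.

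The good camp may add $c\,\mathbf e_1$ for $1\le c\le m$, or the \emph{challenge} $\mathbf e_4$. We call the following totals \emph{valid}:
\begin{align*}
&2j\,\mathbf e_3&&(0\le j\le\nu+1),\\
&c\,\mathbf e_1+\ell\,\mathbf e_2+(2j-1)\mathbf e_3&&(\ell\in\mathcal L(j,c)).
\end{align*}
The bad camp's list contains the vectors below. It has one copy of each literal vector and $R$ copies of each other vector.
\begin{itemize}
\item \emph{Literals:} $\ell\,\mathbf e_2+\mathbf e_3$, for $1\le\ell\le2\nu$.
\item \emph{Erasers:} $-c\,\mathbf e_1-\ell\,\mathbf e_2+\mathbf e_3$, for $1\le c\le2m$ and $1\le\ell\le2\nu$.
\item \emph{Idlers:} the negatives of the good camp's vectors.
\item \emph{Closers:} $\mathbf e_5-\mathbf e_4-\mathbf t$, for valid $\mathbf t$.
\item \emph{Finishers:} $\mathbf e_5-(R-1)\mathbf e_3-c\,\mathbf e_1$, for $1\le c\le m$.
\end{itemize}

Suppose that $\Phi$ is true. Until it is challenged, the bad camp plays its winning literal for step $j$ in round $2j-1$. In round $2j$ it plays the eraser that clears the first two coordinates. The total is valid after each such round. It answers the first challenge by the closer that makes the total $\mathbf e_5$, and cancels all later moves by idlers. If there is no challenge, it plays the appropriate finisher in round $R$. Either way it wins.

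Suppose that $\Phi$ is false. By the fifth coordinate, a winning play of the bad camp contains exactly one vector that is a closer or a finisher. If this is a finisher, the third coordinate forces all other $R-1$ replies to be literals or erasers. The fourth coordinate then shows that there was no challenge.

Call a reply \emph{proper} if it is a literal or an eraser and produces a valid total. While the replies are proper, the good camp plays $c\,\mathbf e_1$ in round $2j-1$, where $c$ is its winning move in step $j$, and plays $\mathbf e_1$ in round $2j$. A proper reply in round $2j-1$ must be a literal in $\mathcal L(j,c)$, and no literal can be used twice. So there is a first improper reply, and it comes before round $R$.

\emph{Case 1: This reply is an idler or a closer.} The good camp never challenges. The bad camp cannot win with a closer, by the fourth coordinate. It cannot win with a finisher, since one of its other replies is neither a literal nor an eraser.

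\emph{Case 2: This reply is a literal, an eraser, or a finisher.} The good camp challenges in all remaining rounds, so a play containing a finisher loses. Otherwise the improper reply has produced an invalid total $\mathbf t'$, with fourth coordinate zero. To win, the bad camp must cancel every challenge, and so must use exactly one closer and otherwise only the idler $-\mathbf e_4$. The final total is then $\mathbf e_5+\mathbf t'-\mathbf t$ for a valid $\mathbf t$, which differs from $\mathbf e_5$.

\emph{From vectors to integers.} There is a polynomially bounded integer $U$ such that all vectors above, and all final totals minus $\mathbf e_5$, lie in $[-U,U]^5$. The linear map $\phi(\mathbf t)=\sum_jt_j(2U+1)^{j-1}$ is injective on the integer points of this box. Replace each vector $\mathbf t$ of the good camp by $R\phi(\mathbf t)$, and each vector $\mathbf t$ of the bad camp by $\phi(\mathbf e_5)-R\phi(\mathbf t)$. The difference of the camps' sums is then $R\phi(\text{total}-\mathbf e_5)$, so the winner is unchanged.

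The numbers are polynomially bounded because the dimension is constant. The good camp has $m+1$ numbers, and they are distinct multiples of $R\ge5$.
\end{proof}

\section{Proof of Proposition \ref{prop:first}}
\label{app:first}

\begin{proof}
In any schedule, let the bad camp always fill the free capacity with the largest $b_i$. Capacity that is free at the end is worth no more to it than anything it took. So its final $\mathbf y$ is a best response to the final $\mathbf x$ in the game where each camp invests once. Hence $u\le V_1$. Symmetrically, $V\ge V_1'$.

Let $\delta=k_g/T$, and let $\sigma$ be the schedule of $V_T$ without its first installment. The schedule of $V_T'$ is $\sigma$ followed by an installment $\delta$ of the good camp, so the value of $\sigma$ is at most $V_T'$.

For the upper bound, the bad camp ignores the good camp's first investment $\mathbf x^0$, and follows an optimal strategy for $\sigma$ as far as capacity permits. Compared with the imagined play of $\sigma$, on node $i$ the good camp gains at most $x_i^0$ and the bad camp loses at most $x_i^0$. So $V_T\le V_T'+\delta\max_i(a_i+b_i)$.

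For the lower bound, the good camp spends its first installment on the capacity with the largest $a_i$, and calls this its reserve. It then follows an optimal strategy for $V_T'$, imagining that the reserve is still free. Whenever that strategy calls for capacity in the reserve, it uses the reserve. It spends the money so saved to refill the reserve with the best free capacity, as far as any remains. The bad camp's moves are feasible in the imagined play. At the end, the reserve is an optimal last installment in that play. So the real payoff is at least $V_T'$.
\end{proof}

\section{Proof of Claim \ref{clm:stable}}
\label{app:stable}

\begin{proof}
Spread each order over the time interval of its installment, so that cumulative orders are continuous in time. A camp's final investment on a node is its cumulative order at the time when the node becomes full, or at time $\kappa$ if it never does.

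Suppose that in two plays, the cumulative orders of each camp on each node differ by at most $\omega$ at all times. When a node first becomes full in one play, its free capacity in the other is at most $2\omega$. So each camp's final investments on it differ by at most $3\omega$. This also holds for a node that is never full. Hence the payoffs differ by at most $6nM\omega$.

(b) A camp follows its strategy for the restricted game, after rounding each of the opponent's orders down to a multiple of $\zeta$. The cumulative orders in the real and imagined plays differ by at most $J\zeta$.

(a) Cutting an installment into consecutive pieces does not change the game, so assume that all installments are at most $\delta$. By symmetry, consider the good camp. It has a strategy for the schedule with pace $g$, which it runs in an imagined play, while the real play has pace $g'$.

Index each camp's orders by their position in its budget. At position $\lambda$, the real good camp copies the imagined good camp's order at position $\lambda-2\delta$. Likewise, the imagined bad camp at position $\lambda$ copies the real bad camp's order at position $\lambda-2\delta$. Nothing is ordered when $\lambda<2\delta$.

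Process the installments of both plays in order of starting time. A real installment of the good camp that starts at time $t$ reaches at most position $g'(t)+\delta\le g(t)+2\delta$. So it copies only orders from imagined installments that started before $t$. The same holds for the imagined bad camp, with $t-g(t)$ and $t-g'(t)$ as positions. Thus the copying defines a strategy.

At every time, the cumulative orders in the two plays differ by at most $3\delta$. So the payoffs differ by at most $18nM\delta$.

In both parts, applying the construction to optimal strategies of the two camps bounds the difference of the values.
\end{proof}

\end{document}
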